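# De Farias's Facets and Lift-and-Project Reach the Approximation Threshold of Metric p-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard relaxation of the metric p-median problem has integrality gap at least 2, even after any fixed number of rounds of disjunctions on the assignment of a client. We show that if de Farias's facets are added first, the worst-case gap after $t$ rounds tends to exactly $1+2/e$ as $t$ grows. No polynomial-time method has a better ratio unless P = NP. The upper bound combines a recent rounding theorem, which opens a constant number of extra warehouses, with a new result. On instances where the extra warehouses matter, the facets and a constant number of rounds give gap at most $3/2+\varepsilon$, and a larger family of inequalities gives $1+\varepsilon$.

**Keywords:** p-median, facets, integrality gap, lift-and-project, cutting planes

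## 1 Introduction

An instance of the *p-median problem* (PMP) consists of warehouses $M=\{1,\dots,m\}$, clients $N=\{1,\dots,n\}$, demands $d_j>0$, unit costs $c_{ij}\ge 0$, and an integer $1\le p<m$. With $y_i$ indicating that warehouse $i$ is open and $x_{ij}$ denoting the share of client $j$ that it serves, the problem is

$$\min\ \sum_{i\in M}\sum_{j\in N}c_{ij}d_jx_{ij}$$

$$\sum_{i\in M}x_{ij}=1,\qquad j\in N \tag{1}$$

$$x_{ij}\le y_i,\qquad i\in M,\ j\in N \tag{2}$$

$$\sum_{i\in M}y_i\le p \tag{3}$$

$$x_{ij}\ge0,\qquad i\in M,\ j\in N \tag{4}$$

$$y_i\in\{0,1\},\qquad i\in M. \tag{5}$$

All instances in this paper are *metric*: the costs extend to a distance function $c(\cdot,\cdot)$ on $M\cup N$, under which distinct points may be at distance zero. We write $\mathrm{OPT}(q)$ for the least cost with at most $q$ open warehouses, and $\mathrm{OPT}=\mathrm{OPT}(p)$.

Let $LP$ be the polytope given by (1)-(4) and $y\in[0,1]^m$. A *relaxation* is a compact convex set $K\subseteq LP$ containing all feasible solutions, and $Z(K)$ is the least cost over $K$. Its *integrality gap* is the supremum of $\mathrm{OPT}/Z(K)$ over all metric instances, with $m$, $n$ and $p$ unrestricted.

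De Farias [9] found a family of facets of the p-median polytope. Take $N'\subseteq N$ with $|N'|\ge p+1$, and partition $M$ into nonempty sets $M'$ and $M_j$, $j\in N'$. His inequality is

$$\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij}\le p+(|N'|-p)\sum_{i\in M'}y_i. \tag{6}$$

Avella and Sassano [2] give other facets, and Zhao and Posner [20] generalize (6). These papers support the usefulness of their inequalities by computation. We ask how much (6) improves the lower bound in the worst case.

The gap of $LP$ lies between 2 and 3 [1, 14]. Smaller ratios relative to $LP$ are known when a constant number of extra warehouses may be opened: $2+\varepsilon$ [5], $1.9999$ [6], and $1+2/e+\varepsilon$ [17]. Li and Svensson [15] remove such a surplus by enumerating modified instances, which turns these results into approximation algorithms. Ratios below $1+2/e$ are NP-hard to achieve, see [14, 17]. The enumeration does not identify inequalities that repair the relaxation. Li and Svensson do observe that their ratio $1+\sqrt3+\varepsilon$ also bounds the gap of a constant level of the Sherali-Adams hierarchy [19]. We know of no explicit family of inequalities that has been shown to give a gap below 2, with or without a constant number of lift-and-project rounds.

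We use a weak form of lift-and-project, a disjunction in the sense of Balas [4]. Say that client $j$ is *settled at* $i$ if $x_{ij}=1$. Put $K^0=K$ and

$$K^{t+1}=\bigcap_{j\in N}\mathrm{conv}\{(x,y)\in K^t:\ j\text{ is settled at some warehouse}\}. \tag{7}$$

Because of (1), $t$ rounds of the Lovász-Schrijver [16] or Sherali-Adams procedure give a subset of $K^t$. Our upper bounds therefore hold for those procedures too.

Let $F$ be $LP$ together with the inequalities (6) that have $|N'|=p+1$. Our main result is that **the integrality gap of $F^t$ tends to exactly $1+2/e$ as $t\to\infty$**, whereas the gap of $LP^t$ is at least 2 for every $t$. The upper bound takes the rounding theorem of [17] as an input. The number of rounds depends only on the accuracy, but it is large, and we do not determine the gap of $F$ itself.

Section 2 introduces a family of valid inequalities and relates it to (6). Section 3 proves that these inequalities control the gap on instances whose cost is sensitive to the number of warehouses. Section 4 derives the main result. Section 5 shows that, for unit demands and rational distances, polynomially many of the facets (6) suffice and can be found in polynomial time.

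## 2 Merging Inequalities

If $p+r$ clients are served by at most $p$ warehouses, some of them must share a warehouse. The following inequalities put a price on this sharing. They use subadditive functions in the manner of Gomory [11], and their role resembles that of knapsack-cover inequalities [7].

Let $N'\subseteq N$ have $p+r$ elements, where $r\ge1$. Let $f:\mathbb Z_+\to\mathbb R_+$ be nondecreasing and subadditive, with $f(0)=0$. Suppose that the numbers $a_{ij}\ge0$ satisfy

$$\sum_{j\in X}a_{ij}\ge f(|X|-1)\qquad\text{for all } i\in M,\ \emptyset\ne X\subseteq N'. \tag{8}$$

The corresponding *merging inequality* is

$$\sum_{i\in M}\sum_{j\in N'}a_{ij}x_{ij}\ge f(r). \tag{9}$$

**Proposition 1** *Inequality (9) is valid for PMP.*

**Proof** It suffices to consider integral $x$. Such an $x$ partitions $N'$ into at most $p$ nonempty sets $X_i$, one for each warehouse used. Hence $\sum_i(|X_i|-1)\ge r$, and the left-hand side of (9) is at least $\sum_if(|X_i|-1)\ge f(r)$. □

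Call a relaxation *$\rho$-merging* if its points satisfy every inequality (9) with $f(r)/\rho$ on the right-hand side. The relaxation $G$ obtained by adding all merging inequalities to $F$ is 1-merging.

**Proposition 2** *Every point of $LP$ satisfies (9) with right-hand side $\frac r{r+1}f(r)$. Every point of $F$ satisfies (9) when $r=1$. Consequently, $F$ is $\frac32$-merging.*

We give an example before the proof.

**Example 1** Take a star with $p+1$ edges of length 1. Place a warehouse at every vertex and a client of demand 1 at every leaf. Then $\mathrm{OPT}=2$. Opening the hub to the extent $1/p$ and each leaf to the extent $1-1/p$ gives a point of $LP$ of cost $1+1/p$. This is the usual example for the gap of 2, and for $p=2$ it is the point cut off in Example 1 of [9]. With $a_{ij}=c_{ij}$ and $f(v)=2\min\{v,1\}$, inequality (9) says that the cost is at least 2. □

**Proof of Proposition 2** Let $(x,y)\in LP$, and put $s_i=\sum_{j\in N'}x_{ij}$. Let $\lambda$ be the minimum of $\sum_{j\in X}a_{ij}/(|X|-1)$ over $i\in M$ and $X\subseteq N'$ with $|X|\ge2$. Using the level sets $X_i(\xi)=\{j\in N':x_{ij}\ge\xi\}$, we obtain

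$$\sum_{j\in N'}a_{ij}x_{ij}=\int_0^{y_i}\sum_{j\in X_i(\xi)}a_{ij}\,d\xi\ \ge\ \lambda\int_0^{y_i}(|X_i(\xi)|-1)\,d\xi=\lambda(s_i-y_i).$$

By (1) and (3), the left-hand side of (9) is at least $\lambda r$.

Let $(i,X)$ attain $\lambda$. Put $v=|X|-1$, and write $r=uv+v'$ with $0\le v'<v$. By (8), $f(v)\le\lambda v$. Applying (8) to the $v'+1$ elements of $X$ with the smallest coefficients gives $f(v')\le\lambda(v'+1)$. Thus $f(r)\le uf(v)+f(v')\le\lambda(r+1)$, which proves the first assertion.

Now let $r=1$ and $(x,y)\in F$. We may assume that $f(1)=1$. Put $\mu_i=\max_{j\in N'}x_{ij}$. If the smallest coefficient of warehouse $i$ is $a<1/2$, then all its other coefficients are at least $1-a$. The resulting lower bound is linear in $a\in[0,1/2]$, so in all cases

$$\sum_{j\in N'}a_{ij}x_{ij}\ge\min\{s_i/2,\ s_i-\mu_i\}. \tag{10}$$

Place $i$ in $M'$ if $s_i\ge2\mu_i$. Otherwise place it in $M_j$ for some $j\in N'$ with $x_{ij}=\mu_i$. Inequality (6) becomes

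$$\sum_{i\notin M'}\mu_i+\sum_{i\in M'}(s_i-y_i)\le p. \tag{11}$$

This also holds when a part of the partition is empty. If $M'=\emptyset$, it follows from (2) and (3). If $M_j=\emptyset$, then client $j$ contributes at most $\sum_{i\in M'}y_i$ to the left-hand side of (6), and the other clients contribute at most $p$.

By (2) and (3), we also have $\sum_{i\notin M'}\mu_i+\sum_{i\in M'}y_i\le p$. Average this with (11), and subtract the result from $\sum_is_i=p+1$. We get

$$\sum_{i\notin M'}(s_i-\mu_i)+\sum_{i\in M'}s_i/2\ge1.$$

Together with (10), this proves (9). □

## 3 Stable Instances

For nonempty $T\subseteq M$, let $\mathrm{cost}(T)=\sum_jd_j\min_{i\in T}c_{ij}$. We now consider instances that have a good solution in which every warehouse is expensive to close.

**Theorem 1** *For all $\varepsilon,\gamma\in(0,1]$ there is an integer $t=t(\varepsilon,\gamma)$ with the following property. Let $K$ be a $\rho$-merging relaxation of a metric instance, where $1\le\rho\le2$. Let $T\subseteq M$ and $\Lambda>0$ satisfy $|T|\ge\max\{p,2\}$, $\mathrm{cost}(T)\le\Lambda$, $\mathrm{OPT}\le\Lambda$, and*

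$$\mathrm{cost}(T\setminus\{\tau\})\ge\mathrm{cost}(T)+\gamma\Lambda\qquad\text{for all }\tau\in T.$$

*Then $\mathrm{OPT}\le\rho Z(K^t)+\varepsilon\Lambda$.*

The starting observation is that all but a bounded number of the clusters of $T$ are concentrated near their centers. It is due to Awasthi, Blum and Sheffet [3] and is also used in [15]. We represent each concentrated cluster by one client and use the disjunctions to make the rest of the solution nearly integral. A single merging inequality then pays for closing the warehouses in excess of $p$.

Scale the costs so that $\Lambda=1$, and set

$$\delta=\frac{\varepsilon}{100},\qquad\eta=\frac{\delta^2\gamma}{2},\qquad h_0=\left\lceil\frac1{\delta^4\gamma}\right\rceil,\qquad H=3^{\lceil1/\delta\rceil}h_0,$$

$$r_0=\lceil3/\eta\rceil,\qquad\theta=\frac{\delta}{(r_0+1)^5},\qquad t=\left\lceil\frac{3H}{\delta\theta}\right\rceil.$$

Note that $h_0\ge2/\eta$. Let $(x^0,y^0)\in K^t$ have cost $Z\le1$. We will prove that $\mathrm{OPT}\le\rho Z+\varepsilon$. We write $y(B)=\sum_{i\in B}y_i$ and $a^+=\max\{a,0\}$.

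### 3.1 Choosing Representatives

Assign each client to a nearest member of $T$. For $\tau\in T$, let $W_\tau$ and $\ell_\tau$ be the demand and the cost of its cluster, and let $R_\tau$ be its distance to $T\setminus\{\tau\}$. Closing $\tau$ adds at most $W_\tau R_\tau$ to the cost, so $W_\tau R_\tau\ge\gamma$.

Order the cluster costs as $\ell_1\ge\ell_2\ge\cdots$, appending zeros. Their sum is at most 1. Hence some $h\in\{h_0,3h_0,\dots,H/3\}$ satisfies

$$\ell_{h+1}+\dots+\ell_{3h}\le\delta. \tag{12}$$

Let $L$ consist of all centers except the first $h$. Then $|L|\ge p-h$, and $\ell_\tau\le1/h_0\le\delta^4W_\tau R_\tau$ for $\tau\in L$. For such $\tau$ define

$$I_\tau=\{j\in N:c(j,\tau)\le\delta R_\tau\},\qquad J_\tau=\{j\in N:c(j,\tau)\le\delta^3R_\tau\},$$

$$B_\tau=\{i\in M:c(i,\tau)\le\delta^2R_\tau\},\qquad U_\tau=\{i\in M:c(i,\tau)<R_\tau/2\}.$$

The sets $U_\tau\supseteq B_\tau$ are pairwise disjoint, and $I_\tau$ lies in the cluster of $\tau$. Let $w_\tau$ be the demand of $I_\tau$. By Markov's inequality, $J_\tau$ has demand at least $(1-\delta)W_\tau$. In particular $w_\tau\ge W_\tau/2$, and

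$$\delta^2w_\tau R_\tau\ge\eta. \tag{13}$$

Let $\tau^*\in M$ minimize $\sum_{j\in I_\tau}d_jc_{ij}$, and let $\ell^*_\tau\le\ell_\tau$ be the minimum. Put $\sigma_\tau=2\ell_\tau^*/w_\tau$. The triangle inequality gives $w_\tau c(\tau,\tau^*)\le2\ell_\tau$, so

$$c(\tau,\tau^*)\le4\delta^4R_\tau,\qquad\sigma_\tau\le4\delta^4R_\tau. \tag{14}$$

Thus $\tau^*\in B_\tau$. The *representative* $j_\tau$ is a client $j\in J_\tau$ minimizing $\sum_{i\notin B_\tau}c(i,\tau)x^0_{ij}$. Let $N_0=N\setminus\bigcup_{\tau\in L}I_\tau$, and define the linear functions

$$\Psi_\tau(x)=w_\tau\sum_{i\notin B_\tau}c(i,\tau)x_{ij_\tau},\qquad u_\tau(x)=\sum_{i\notin B_\tau}x_{ij_\tau},$$

$$\Psi_0(x)=\sum_{j\in N_0}\sum_{i\in M}d_jc_{ij}x_{ij},\qquad\Psi=\Psi_0+\sum_{\tau\in L}\Psi_\tau.$$

By (13), every point of $LP$ satisfies

$$\sum_{\tau\in L}u_\tau(x)\le\Psi(x)/\eta,\qquad y(B_\tau)\ge1-u_\tau(x). \tag{15}$$

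**Lemma 1** *We have $\Psi(x^0)\le2$ and $\sum_{\tau\in L}\ell^*_\tau+\Psi(x^0)\le Z+10\delta$.*

**Proof** For $j\in I_\tau$, put $\alpha_j=c(j,\tau^*)+\sigma_\tau$, and split $c_{ij}$ into $\min\{c_{ij},\alpha_j\}$ and $(c_{ij}-\alpha_j)^+$. Let

$$P_\tau=\sum_{j\in I_\tau}\sum_{i\in M}d_j\min\{c_{ij},\alpha_j\}x^0_{ij}\ge0.$$

If $j\in J_\tau$ and $i\notin B_\tau$, then (14) gives

$$c_{ij}-\alpha_j\ge c(i,\tau)-3\delta^3R_\tau\ge(1-3\delta)c(i,\tau).$$

Since $J_\tau$ has demand at least $(1-\delta)w_\tau$, the choice of $j_\tau$ yields

$$Z\ge\sum_{\tau\in L}P_\tau+(1-4\delta)\Psi(x^0). \tag{16}$$

In particular, $\Psi(x^0)\le2$.

To bound $P_\tau$, let $\Gamma_i=\sum_{j\in I_\tau}d_j(\alpha_j-c_{ij})^+$. We claim that $\Gamma_i\le2\ell^*_\tau$. If $c(i,\tau^*)\le\sigma_\tau$, then $\alpha_j\ge c_{ij}$ for all $j\in I_\tau$, and so

$$\Gamma_i=3\ell_\tau^*-\sum_{j\in I_\tau}d_jc_{ij}\le2\ell^*_\tau.$$

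If $c(i,\tau^*)>\sigma_\tau$, then $\alpha_j-c_{ij}\le2c(j,\tau^*)$ for all $j\in I_\tau$, and the claim follows again.

Moreover, $\Gamma_i=0$ for $i\notin U_\tau$, because $\alpha_j\le(\delta+8\delta^4)R_\tau$. Therefore, by (1) and (2),

$$P_\tau\ge3\ell^*_\tau-\sum_iy^0_i\Gamma_i\ge\ell^*_\tau\,(3-2y^0(U_\tau)).$$

Put $e_\tau=\min\{1,(y^0(U_\tau)-1)^+\}$. As $P_\tau\ge0$, we conclude that $P_\tau\ge\ell^*_\tau-2\ell_\tau e_\tau$. By (3) and (15),

$$\sum_{\tau\in L}e_\tau\le\sum_{\tau\in L}\bigl(y^0(U_\tau)-1+u_\tau(x^0)\bigr)\le p-|L|+2/\eta\le2h.$$

Since $0\le e_\tau\le1$, inequality (12) gives $\sum_{\tau\in L}\ell_\tau e_\tau\le\delta$. Substituting in (16) completes the proof. □

### 3.2 Applying the Disjunctions

By (7), $(x^0,y^0)$ is the root of a finite tree of depth $t$ whose nodes are points of $K$. A node $(x,y)$ of depth less than $t$ has one group of children for each client $j$. For every $i$ with $x_{ij}>0$, the group contains one child in which $j$ is settled at $i$. The node is the average of the group, with weights $x_{ij}$.

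For a node $(x,y)$, let $L(x)$ be the set of $\tau\in L$ such that $j_\tau$ is not settled at a warehouse outside $B_\tau$. Let $B(x)=\bigcup_{\tau\in L(x)}B_\tau$. Let $A(x)$ be the set of warehouses outside $B(x)$ at which some client is settled. By (3) and (15),

$$|A(x)|+\sum_{\tau\in L(x)}(1-u_\tau(x))\le p. \tag{17}$$

**Lemma 2** *Some node $(x,y)$ has the following properties.*

*(a) $\Psi(x)\le\Psi(x^0)+4\delta\le3$.*

*(b) $u_\tau(x)\le\theta$ for all $\tau\in L(x)$.*

*(c) $\sum_{i\notin A(x)\cup B(x)}x_{ij}\le\theta$ for all $j\in N$.*

**Proof** Put $\pi(x)=|A(x)|+|L\setminus L(x)|$. Since $u_\tau(x)=1$ for $\tau\in L\setminus L(x)$, inequalities (15) and (17) give

$$\pi(x)\le h+2\Psi(x)/\eta\le H(1+\Psi(x)).$$

Choose a node minimizing

$$\Phi=\Psi(x)-\frac\delta H\,(\pi(x)-\theta k),$$

where $k$ is the depth of the node. Comparison with the root shows that

$$(1-\delta)\Psi(x)-\delta+\frac{\delta\theta k}{H}\le\Psi(x^0)\le2.$$

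This implies (a), and also $k<t$.

Fix a client $j$ and draw a child from its group, with probabilities $x_{ij}$. A client settled in the node remains settled at the same warehouse in the child. Hence $L(x)$ can only shrink, $A(x)$ can only grow, and $\pi$ cannot decrease. The expected value of $\Psi$ is unchanged. By the minimality of $\Phi$, the probability that $\pi$ increases is at most $\theta$.

Now $\pi$ increases whenever $j$ becomes settled outside $A(x)\cup B(x)$, which proves (c). If $j=j_\tau$ with $\tau\in L(x)$, it increases whenever $j$ becomes settled outside $B_\tau$, which proves (b). □

### 3.3 Closing the Excess Warehouses

Fix a node as in Lemma 2. Write $A=A(x)$, $L'=L(x)$, $\Psi=\Psi(x)$ and $\Psi'=\sum_{\tau\in L'}\Psi_\tau(x)$. We begin by opening

$$S_0=A\cup\{\tau^*:\tau\in L'\}.$$

For $i\in M$, let $\bar\imath=\tau^*$ if $i\in B_\tau$ for some $\tau\in L'$, and let $\bar\imath=i$ otherwise. We have

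$$c(\tau^*,\bar\imath)\le(1+2\delta)\,c(i,\tau)\qquad\text{for }\tau\in L,\ i\notin B_\tau. \tag{18}$$

Indeed, $c(\tau^*,\tau)\le\delta c(i,\tau)$ by (14). If $\bar\imath\ne i$, then $i\in B_{\tau'}$ for some $\tau'\ne\tau$. In that case $c(i,\bar\imath)\le2\delta^2R_{\tau'}$, while $c(i,\tau)\ge(1-\delta^2)R_{\tau'}$.

Serve the clients from $S_0$ as follows.

- For $\tau\in L'$, send $I_\tau$ to $\tau^*$, at cost $\ell^*_\tau$.
- For $\tau\in L\setminus L'$, the client $j_\tau$ is settled at some $i\notin B_\tau$, and $\bar\imath\in S_0$. Send $I_\tau$ to $\bar\imath$. By (18), this costs at most $\ell^*_\tau+(1+2\delta)\Psi_\tau(x)$.
- Send each $j\in N_0$ to a nearest member of $S_0$. If $i\in B_\tau$ with $\tau\in L'$, then $c_{ij}\ge(\delta-\delta^2)R_\tau$, and so $c(j,\tau^*)\le(1+3\delta)c_{ij}$. By Lemma 2(c), these clients cost at most $\frac{1+3\delta}{1-\theta}\Psi_0(x)\le(1+5\delta)\Psi_0(x)\le4$.

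The total cost is at most

$$C_0=\sum_{\tau\in L}\ell^*_\tau+(1+5\delta)(\Psi-\Psi').$$

**Lemma 3** *We have $\mathrm{OPT}\le C_0+(1+5\delta)(\rho\Psi'+14\delta)$.*

**Proof** Put $r=|S_0|-p$. There is nothing to prove if $r\le0$, so assume $r\ge1$. By (15) and (17), $r\le r_0$.

For each $i\in A$, choose a client settled at $i$, and call $\{i\}$ its *home*. For $\tau\in L'$, call $B_\tau$ the home of $j_\tau$. By the definitions of $A$ and $L'$, these clients are distinct and their homes are disjoint. They form a set $N'$ of size $p+r$.

Call $j_\tau\in N'$ *crowded* if, in the assignment above, $\tau^*$ serves demand more than $\delta w_\tau$ from $N_0$, or serves some $I_{\tau'}$ with $\tau'\ne\tau$. In the first case, the clients from $N_0$ pay at least $\delta w_\tau(\delta-\delta^2)R_\tau\ge\eta/2$. So this case occurs at most $8/\eta$ times. The second case occurs at most $|L\setminus L'|\le3/\eta$ times. Thus at most $4r_0$ representatives are crowded.

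Consider a pair $(i,X)$ with $i\in M$, $X\subseteq N'$ and $|X|\ge2$. Its *movers* are the clients in $X$ whose home does not contain $i$. All members of $X$, except possibly one, are movers. The pair is a *move* if each mover is an uncrowded representative. The *gain* of the move is $|X|-1$, and its *price* is the sum of $w_\tau c(i,\tau)$ over its movers $j_\tau$.

To perform a move, close $\tau^*$ for every mover $j_\tau$, open $\bar\imath$, and send the displaced clients to $\bar\imath$. Call several moves *compatible* if no mover of one belongs to the set $X$ of another. Compatible moves can be performed together, with all closings preceding all openings.

Each of them reduces the number of open warehouses by at least its gain. Indeed, either it closes $|X|$ warehouses and opens at most one, or it closes $|X|-1$ and $\bar\imath$ is a member of $S_0$ that stays open. By (18), each raises the cost by at most $(1+\delta)(1+2\delta)\le1+5\delta$ times its price.

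Put $Q=(r_0+1)^3$. For each $v\in\{1,\dots,r\}$, build a list of up to $Q$ moves of gain $v$. At every step, append a cheapest such move whose movers are disjoint from those already on the list. Let $\kappa_v$ be the price of the $Q$-th move, or $\infty$ if the list ends earlier. Let $Y$ consist of the crowded representatives and the movers on all the lists. Then

$$|Y|\le4r_0+r_0Q(r_0+1)\le(r_0+1)^5,$$

and every move of gain $v\le r$ with no mover in $Y$ has price at least $\kappa_v$.

For $v\ge0$, let $g(v)$ be the minimum of $\kappa_{v_1}+\dots+\kappa_{v_k}$ over all finite sequences in $\{1,\dots,r\}$ with $v_1+\dots+v_k\ge v$. This function may be infinite. It is nondecreasing and subadditive, and $g(0)=0$. We claim that

$$\mathrm{OPT}\le C_0+(1+5\delta)\,g(r). \tag{19}$$

Suppose that $g(r)$ is finite, and take a sequence attaining it with $k\le r$. For each term, independently choose a uniformly random move from the corresponding list. The movers on a list are disjoint. Hence, for any ordered pair of distinct terms, the movers of the first move meet the set $X$ of the second with probability at most $(r+1)/Q$. Since $r^2(r+1)<Q$, some choice is compatible. Its total gain is at least $r$ and its total price is at most $g(r)$. This proves (19).

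It remains to bound $g(r)$. Let $\beta=\min\{g(r),7\}$ and $f=\min\{g,\beta\}$. Then $f$ is finite, nondecreasing and subadditive, with $f(0)=0$ and $f(r)=\beta$. For $i\in M$ and $j\in N'$, define

$$a_{ij}=\begin{cases}0&\text{if }i\text{ is in the home of }j,\\ w_\tau c(i,\tau)&\text{if }j=j_\tau\notin Y,\ \tau\in L',\text{ and }i\notin B_\tau,\\ \beta&\text{otherwise.}\end{cases}$$

We verify (8). It is clear if $|X|=1$ or if some coefficient in the sum is of the third kind. Otherwise, any subset of $X$ of size $v+1=\min\{|X|,r+1\}$ forms with $i$ a move that has no mover in $Y$. Its price is at least $\kappa_v\ge g(v)\ge f(|X|-1)$, as required.

Since $(x,y)\in K$ and $K$ is $\rho$-merging,

$$\frac\beta\rho\le\sum_{i\in M}\sum_{j\in N'}a_{ij}x_{ij}\le\Psi'+\theta|Y|\beta\le\Psi'+7\delta.$$

The middle inequality holds because the clients settled in $A$ contribute nothing, and each client in $Y$ contributes at most $\theta\beta$ by Lemma 2(b). Hence $\beta\le\rho\Psi'+14\delta<7$. It follows that $\beta=g(r)$, and (19) proves the lemma. □

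**Proof of Theorem 1** Take $(x^0,y^0)$ optimal in $K^t$, so that $Z=Z(K^t)\le\mathrm{OPT}\le1$. By Lemmas 1-3, and because $\rho\Psi\le6$,

$$\mathrm{OPT}\le\rho\Bigl(\sum_{\tau\in L}\ell^*_\tau+\Psi\Bigr)+45\delta\le\rho(Z+14\delta)+45\delta\le\rho Z+\varepsilon.\qquad□$$

## 4 The Integrality Gap

### 4.1 Upper Bound

We first state a consequence of Theorem 1 that holds instance by instance. The division into stable and unstable instances follows [8, 15].

**Theorem 2** *For every $\varepsilon\in(0,1)$ and every integer $k\ge1$ there is a $t$ such that, for every metric instance,*

$$(1-\varepsilon)\,\mathrm{OPT}\le\max\{\mathrm{OPT}(p+k),\ \tfrac32Z(F^t)\},$$

$$(1-\varepsilon)\,\mathrm{OPT}\le\max\{\mathrm{OPT}(p+k),\ Z(G^t)\}.$$

**Proof** Suppose that $\mathrm{OPT}(p+k)<(1-\varepsilon)\mathrm{OPT}$. Then some $q\in\{p+1,\dots,p+k\}$ satisfies

$$\mathrm{OPT}(q-1)-\mathrm{OPT}(q)>\frac\varepsilon k\,\mathrm{OPT}.$$

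A set $T$ attaining $\mathrm{OPT}(q)$ has exactly $q$ members. It meets the hypotheses of Theorem 1 with $\Lambda=\mathrm{OPT}$ and $\gamma=\varepsilon/k$. Apply that theorem to $F$ with $\rho=3/2$, and to $G$ with $\rho=1$. □

Taking $T$ optimal for $p$ gives another consequence of Theorem 1. Suppose that $p\ge2$ and $\mathrm{OPT}(p-1)\ge(1+\gamma)\mathrm{OPT}$, the stability condition of [3, 18]. Then $Z(G^t)\ge(1-\varepsilon)\mathrm{OPT}$ for $t=t(\varepsilon,\gamma)$.

For general instances we need the following result of the preprint [17], which builds on the iterative rounding method of [5].

**Rounding Theorem** ([17]; see its Section 2.2 for this form) *For every $\varepsilon>0$ there are an integer $k$ and a deterministic polynomial-time algorithm that, given a metric instance with unit demands and rational distances, finds at most $p+k$ warehouses of cost at most $(1+2/e+\varepsilon)Z(LP)$.*

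The resulting inequality $\mathrm{OPT}(p+k)\le(1+2/e+\varepsilon)Z(LP)$ holds for all our instances. Both sides are continuous in the data, and rational demands can be simulated by replicating clients.

**Theorem 3** *For every $\varepsilon>0$ there is a $t$, independent of $m$, $n$ and $p$, such that every metric instance satisfies*

$$\mathrm{OPT}\le(1+2/e+\varepsilon)\,Z(F^t).$$

**Proof** Apply the Rounding Theorem and then Theorem 2, both with accuracy $\varepsilon'$. Since $Z(LP)\le Z(F^t)$ and $3/2<1+2/e$, we obtain

$$(1-\varepsilon')\,\mathrm{OPT}\le(1+2/e+\varepsilon')\,Z(F^t).$$

Take $\varepsilon'$ sufficiently small. □

Any other rounding of $LP$ with a constant surplus can be used in this proof. In particular, the ratio $1.9999$ of [6] shows, independently of [17], that $F^t$ has gap below 2 for some constant $t$.

### 4.2 Lower Bounds

The next theorem shows that the facets are needed in Theorem 3, and that its constant is exact. Let $F_{\rm all}\subseteq F$ be $LP$ together with all inequalities (6). Part (a) uses a global distribution in the manner of [10]. Part (b) uses a sparse version of the coverage instances of Guha and Khuller [13].

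**Theorem 4** *For every $t\ge0$:*

*(a) the integrality gap of $LP^t$ is at least 2;*

*(b) the integrality gap of $F_{\rm all}^t$, and hence that of $F^t$, is at least $1+2/e$.*

**Proof** (a) Take the star of Example 1. Fix $\zeta\in(0,1)$, let $p$ be large, and put

$$\omega=\frac1{(1-\zeta)^t\,(\zeta(p+1-t)-1)}\in(0,1).$$

Define a random 0-1 point as follows. With probability $1-\omega$, the hub is closed and every leaf is open and serves its own client. With probability $\omega$, the hub is open and each leaf is closed independently with probability $\zeta$. The clients of closed leaves go to the hub, and the others stay at their leaves.

Condition on any possible assignment of at most $t$ clients. The conditional probability that the hub is open is at least $\omega(1-\zeta)^t$. So the conditional expectation of $y(M)$ is at most

$$p+1-\omega(1-\zeta)^t\,(\zeta(p+1-t)-1)=p.$$

The other constraints of $LP$ hold in every outcome. Thus all these conditional means lie in $LP$, and induction on (7) places the unconditional mean in $LP^t$. Its cost is $\omega\zeta(p+1)$, which tends to $(1-\zeta)^{-t}$ as $p\to\infty$. Since $\mathrm{OPT}=2$, letting $\zeta\to0$ proves (a).

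(b) Fix $\varepsilon>0$ and an integer $\Delta\ge t+2$. Put $\xi=1/(\Delta-t)$, let $m$ be large, and set $p=\lceil\xi m+\sqrt m\rceil$. Give each of $\lceil m/\varepsilon^2\rceil$ clients demand 1 and an independent uniformly random set $E_j\subseteq M$ of size $\Delta$. Let $c_{ij}=1$ if $i\in E_j$, and $c_{ij}=3$ otherwise. Distinct warehouses are at distance 2, as are distinct clients. This is a metric.

With probability tending to 1, the following statements hold.

- Every set of $p$ warehouses misses at least a fraction $(1-\xi)^\Delta-\varepsilon-o(1)$ of the sets $E_j$. This follows from Hoeffding's inequality and a union bound over at most $2^m$ sets.
- Each warehouse lies in at most $b=O(\log m)$ of the sets $E_j$.
- Only $o(m)$ pairs of these sets share two or more warehouses, since the expected number of such pairs is $O(1)$.

Fix such an outcome, and delete one client from each of these pairs. If $n$ clients remain, then

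$$\mathrm{OPT}\ge n\bigl(1+2(1-\xi)^\Delta-2\varepsilon-o(1)\bigr). \tag{20}$$

For $0\le u\le t$, say that a point $(x,y)$ with $0\le x_{ij}\le y_i\le1$ has *level $u$* if $y(M)\le\xi m+u\Delta$ and each client $j$ is of one of two kinds. Either $j$ is settled at a member of $E_j$, or it is spread uniformly over a set $E_j'\subseteq E_j$ with $|E'_j|\ge\Delta-u$ and $y_i=\xi$ on $E'_j$. The point with $y_i=\xi$ for all $i$ and $E'_j=E_j$ for all $j$ has level 0 and cost $n$.

Every point of level $u\le t$ lies in $F_{\rm all}$. For large $m$ it satisfies $y(M)\le p-b$, so it lies in $LP$. Put $r=|N'|-p$ and $s_i=\sum_{j\in N'}x_{ij}$. By (1), inequality (6) is equivalent to

$$\sum_{j\in N'}\sum_{i\in M_j}(s_i-x_{ij})+\sum_{i\in M'}ry_i\ge r.$$

Since $s_i\le by_i$, the term of warehouse $i$ is at least $\min\{1,r/b\}(s_i-y_i)^+$. The sum is therefore at least $\min\{1,r/b\}(r+b)\ge r$.

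Next, take a point of level $u<t$ and a client $j$. We express the point as the mean of points of level $u+1$ in which $j$ is settled. This is immediate if $j$ is already settled. Otherwise, settle $j$ at a uniformly random member of $E_j'$. Round each $y_i$, $i\in E'_j$, to 0 or 1 so that its mean is $\xi$ and the chosen warehouse gets 1. This is possible because $1/|E'_j|\le\xi$. No previously settled client is affected, since $\xi<1$.

Any other spread client $j'$ has at most one warehouse $i$ in $E'_{j'}\cap E'_j$. If it has none, leave it unchanged. If it has one and $y_i$ was rounded to 1, settle $j'$ at $i$ with probability $1/(\xi|E'_{j'}|)$. In all remaining cases, spread $j'$ uniformly over $E'_{j'}\setminus\{i\}$. Client $j'$ becomes settled at $i$ with total probability $1/|E'_{j'}|$, so all means are preserved. The sum $y(M)$ grows by at most $\Delta$, and each outcome has level $u+1$.

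By downward induction on $u$, points of level $u$ lie in $F_{\rm all}^{t-u}$. Hence $Z(F^t_{\rm all})\le n$. In (20), let $m\to\infty$, then $\varepsilon\to0$ and $\Delta\to\infty$. □

## 5 Separation

The family (6) has exponential size, and [9] separates it heuristically. Exact separation is unnecessary for the bound in Theorem 3, because the proof identifies the inequality it needs.

**Theorem 5** *For every $\varepsilon>0$ there are an integer $t$ and a polynomial-time algorithm with the following property. Given a metric instance with unit demands and rational distances, it outputs inequalities (6) such that the relaxation $K$ obtained by adding them to $LP$ satisfies*

$$\mathrm{OPT}\le(1+2/e+\varepsilon)\,Z(K^t).$$

*Moreover, $Z(K^t)$ is the value of a linear program of polynomial size.*

**Proof** The trees of Section 3.2 are described by a linear system. Introduce a node for each sequence $(j_1,i_1,\dots,j_l,i_l)$ with $l\le t$, and give it a vector $(\lambda,\lambda x,\lambda y)$ in the cone over $K$. The root has $\lambda=1$. Every node of depth less than $t$ is the sum of each of its groups of children, and the child indexed by $(j,i)$ has $\lambda x_{ij}=\lambda$. Nodes with $\lambda=0$ are ignored. The system has $O((mn)^t)$ nodes and projects onto $K^t$. This proves the last assertion once $K$ has polynomially many inequalities.

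Let $\varepsilon'\le\min\{\varepsilon,1\}/8$ be the reciprocal of an integer, and put $\Lambda=3Z(LP)$. By [1], $\mathrm{OPT}\le\Lambda$, so we may assume $\Lambda>0$. Compute a set $T$ of at most $p+k$ warehouses by the Rounding Theorem with accuracy $\varepsilon'$. While $|T|>p$ and some member can be deleted at extra cost at most $\varepsilon'Z(LP)/k$, delete it. If this ends with $|T|\le p$, no inequalities are needed.

Otherwise, $T$ satisfies the hypotheses of Theorem 1 with $\gamma=\varepsilon'/(3k)$. Take $t=t(\varepsilon',\gamma)$. Consider a solution of the tree system for $LP$ whose root has cost at most $b\le\Lambda$. The constructions of Section 3 select a node and a set $N'$ in polynomial time. They use the merging property only at this node and for this set.

By the proof of Proposition 2, that property holds with $\rho=3/2$ unless $|N'|=p+1$ and the node violates (11). Inequality (11) is determined by the node and $N'$. If it is violated, all parts of its partition are nonempty, so it belongs to the family (6). Thus we either find a violated facet at a node, or

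$$\mathrm{OPT}\le\tfrac32b+\varepsilon'\Lambda. \tag{21}$$

For each $b\in\{0,\varepsilon'\Lambda,2\varepsilon'\Lambda,\dots,\Lambda\}$, run the ellipsoid method on the tree system with root cost at most $b$. Use the procedure above to generate cuts, and stop the run if it meets a solution for which no cut is returned. If (21) fails, no such solution exists. The run then produces, in polynomial time, a set of cuts that makes the system infeasible [12].

Let $K$ include the facets found in all runs, and let $b$ be the least grid value with $b\ge Z(K^t)$. The system for this $b$ remains feasible after all cuts are added, so (21) holds. Hence

$$\mathrm{OPT}\le\tfrac32Z(K^t)+\tfrac52\varepsilon'\Lambda\le(\tfrac32+\varepsilon)\,Z(K^t).\qquad□$$
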